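\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bb}{\mathbf{b}}\newcommand{\ba}{\mathbf{a}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bze}{\bm{\zeta}}\newcommand{\bmu}{\bm{\mu}}
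\newcommand{\bDe}{\mathbf{\Delta}}\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\Pp}[1]{\mathbf{P}^{\bot}_{#1}}\newcommand{\T}{^{\rm T}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\KL}{\mathsf{KL}}\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Uniform Stable Block-Sparse Recovery from Gaussian Measurements: Optimality of Convex Relaxation for Short Blocks and Sublinear Sparsity Under a Spiked Wishart Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of all jointly $k$ block-sparse signals, with $n$ blocks of length $d$, from $M$ noisy measurements taken with one standard Gaussian matrix. The error must be at most a constant multiple of the noise level. We assume that $k\to\infty$, $L=\ln(n/k)\to\infty$ and $d/L\to\alpha<\infty$, which includes conventional compressed sensing ($d=1$). We first determine the exact threshold $M=m_\star(\alpha)kL$ of mixed-norm minimization, where $m_\star(0)=2e$ is the constant of Donoho and Tanner. Our main result is a reduction. Any polynomial-time decoder that improves the constant $m_\star(\alpha)$, even on a small fixed fraction of the matrices, detects a negative sparse spike in a Wishart model from a vanishing fraction of the samples that spectral methods need. We prove that polynomials of degree $o(k/L)$ cannot do this. Under the hypothesis that polynomial-time algorithms cannot do it when $k\ge\ln^3n$, convex relaxation has the best possible constant among efficient stable decoders in that range. Exhaustive search, in contrast, is stable with any constant above $2\alpha$. The key step is to embed the spike in a matrix whose law is Gaussian up to a vanishing error in total variation.
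\end{abstract}

\section{Introduction}

\IEEEPARstart{J}{oint} block-sparse recovery in compressed sensing (CS) asks for a signal matrix $\bX\in\R^{nd\times E}$, given the $E$ measurement vectors
\begin{equation}\label{model}
\bY=\bD\bX+\mathbf{N}.
\end{equation}
Here $\bD\in\R^{M\times nd}$ is known, $\mathbf{N}$ is noise, and at most $k$ of the $n$ row-blocks of $\bX$, each with $d$ rows, are nonzero. This is the block multiple measurement vector (BMMV) model. Conventional CS is the case $d=E=1$.

The standard decoders are convex or greedy \cite{EKB}. Lu, Wang and Chen \cite{LWC} studied simultaneous block orthogonal matching pursuit and orthogonal least squares (S-BOMP and S-BOLS). They asked how much sparsity a practical algorithm can tolerate, and how the answer depends on the block length $d$ and the data volume $E$. They gave sufficient conditions in terms of coherence and signal decay. Such guarantees are \emph{uniform}: one matrix serves every signal in a class. This leads to a question that concerns no particular algorithm. For a given block length, how many measurements does the best efficient decoder need for uniform recovery?

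For Gaussian matrices, the benchmark is convex relaxation. Donoho and Tanner \cite{DT} showed that, as the undersampling ratio tends to zero, $\ell_1$ minimization recovers a fixed sparse signal from about $2k\ln(n/k)$ measurements, and all sparse signals from about $2ek\ln(n/k)$ measurements. Sufficient conditions for blocks were obtained in \cite{SPH,St09}. Exhaustive search needs far fewer measurements, so information theory cannot decide whether an efficient decoder may improve these constants.

The computational lower bounds that we know of do not decide it either. For a random signal that is independent of $\bD$, there is evidence from the overlap gap property \cite{GZ}, from the analysis of message passing \cite{TMSB}, and from low-degree polynomials \cite{FP}. For $d=1$, bounds of this type cannot exceed $2k\ln(n/k)$, where $\ell_1$ minimization recovers such a signal. The bound of \cite{FP} also requires $k\ll\sqrt n$. Reductions to sparse regression are known for correlated or ill-conditioned matrices \cite{KKMR,GVV}, but they do not apply to a standard Gaussian matrix.

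There are two obstacles. First, a hard signal must depend on the matrix, and its support must be exponentially rare. The matrix must nevertheless be truly Gaussian. Computational indistinguishability is not enough, because nobody can efficiently check that a decoder works for all signals. Second, when $k$ is large, a planted support leaves traces that simple statistics detect even if recovery is hard. This paper overcomes both obstacles when $k\to\infty$, $L=\ln(n/k)\to\infty$ and $d/L\to\alpha<\infty$. Writing $M\sim mkL$, the contributions are as follows.

\begin{enumerate}
\item We determine the threshold $m_\star(\alpha)$ of mixed-norm minimization. Above it, all signals are recovered stably, for every $E$ (Theorem~\ref{thm:up}). Below it, some signal is missed even without noise (Corollary~\ref{cor:fail}). We have $m_\star(0)=2e$.
\item For every $m<m_\star(\alpha)$, we reduce the detection of a negative sparse spike, far below the spectral threshold, to stable uniform recovery with a standard Gaussian matrix (Theorems~\ref{thm:tv} and \ref{thm:red}). This is the main result, and the reduction itself is unconditional.
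\item We prove that polynomials of degree $o(k/L)$ fail on this detection problem (Proposition~\ref{prop:ld}). If polynomial-time tests fail too (Hypothesis~\ref{hyp}, stated for $k\ge\ln^3 n$), then no efficient stable decoder improves $m_\star(\alpha)$ (Corollary~\ref{cor:opt}). The hypothesis contains no sharp constant, whereas the conclusion does.
\end{enumerate}

Negative spikes were used as a source of hardness by Bandeira, Kunisky and Wein \cite{BKW}, and later for certifying restricted isometries \cite{DKWB} and for regression with latent variables \cite{KKMR}. The proof of Theorem~\ref{thm:up} uses Gordon's inequality \cite{Gor} in the exponential form of Stojnic \cite{St13}. Truncated second moments for spiked models appear, for example, in \cite{BMVVX}. The new ingredients are the embedding and the proof that it is statistically invisible up to exactly the convex threshold.

Section~\ref{S2} gives the model and definitions, and Section~\ref{S3} describes the algorithms. Section~\ref{S4} contains the main results. Section~\ref{S5} discusses the block length and the data volume, and Section~\ref{S6} concludes.

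\section{Preliminaries}\label{S2}

\subsection{Notations}

We write $[t]=\{1,\dots,t\}$. The Euclidean and spectral norms are both $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The $i$-th column-block of $\bD$ is $\bD_{[i]}$, and the $i$-th row-block of $\bX$ is $\bX_{<i>}$. A set in a subscript selects the corresponding blocks, and $\|\bX\|_{2,1}=\sum_i\|\bX_{<i>}\|_F$. For a unit vector $\bu$, let $\Pp{\bu}=\bI-\bu\bu\T$. We identify $\bu\bv\T$ with $\bu\otimes\bv$.

A \emph{likelihood ratio} is a density with respect to the standard Gaussian measure $\mathsf G$ of the ambient space. The Kullback--Leibler divergence of the law of $\bW$ from $\mathsf G$ is $\KL(\bW)$. Positive constants $c_i,C_i$ may depend on all fixed parameters, but not on $n,k,d,E$.

\subsection{BMMV Model}

The matrix $\bD$ in (\ref{model}) has independent $\cN(0,1)$ entries, so its columns have norm close to $\sqrt M$. Throughout, $L=\ln(n/k)$, and limits are taken along a sequence with
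\begin{equation}\label{regime}
k\to\infty,\qquad L\to\infty,\qquad \frac dL\to\alpha\in[0,\infty),\qquad \frac{M}{kL}\to m\in(0,\infty).
\end{equation}
The ratio $n/k$ may grow arbitrarily slowly. Every fixed block length corresponds to $\alpha=0$. Algorithms use real arithmetic and may sample Gaussian variables.

\subsection{Useful Definitions}

\begin{definition}[Stability]
A decoder maps $(\bD,\bY,\varepsilon)$ to an estimate $\hat\bX$. It is \emph{$C$-stable on $\bD$} if $\|\hat\bX-\bX\|_F\le C\varepsilon/\sqrt M$ for all $\bY$, all $\varepsilon\ge0$, and all jointly $k$ block-sparse $\bX$ with $\|\bY-\bD\bX\|_F\le\varepsilon$.
\end{definition}

\begin{definition}[Threshold]
Let $\varphi_\alpha(s)=\frac12\big(s-\alpha-\alpha\ln(s/\alpha)\big)$, with $\varphi_0(s)=s/2$. Let $\theta_\star>\alpha$ solve $\varphi_\alpha(\theta_\star)=1$. For $m>\alpha$ and $0<s\le\lambda_-=(\sqrt m-\sqrt\alpha)^2$, put
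\begin{equation}\label{rate}
\cR_\alpha(m,s)=\int_s^{\lambda_-}\frac{\sqrt{(m+\alpha-r)^2-4m\alpha}}{2r}\,dr .
\end{equation}
As $m$ increases from $m_0=(\sqrt{\theta_\star}+\sqrt\alpha)^2$, the value $\cR_\alpha(m,\theta_\star)$ increases strictly from $0$ to $\infty$. The threshold $m_\star=m_\star(\alpha)$ is the solution of $\cR_\alpha(m_\star,\theta_\star)=1$.
\end{definition}

By Stirling's formula, the Lebesgue density $p_d$ of a $\chi_d$ variable satisfies
\begin{equation}\label{chi}
p_d(\sqrt{sL})=e^{-L(\varphi_\alpha(s)+o(1))}
\end{equation}
locally uniformly in $s>0$. Thus $\theta_\star L$ is the level that the $k$-th largest of the numbers $\|\bD_{[i]}\T\bu\|^2$ reaches for a fixed unit vector $\bu$. The function $\cR_\alpha$ will measure how rarely a given set of $k$ blocks has a squared singular value as small as $skL$.

\begin{definition}[Negative spike]\label{def:W}
In the testing problem $\mathsf W(p,t,k,\delta)$, one observes $\bB\in\R^{p\times t}$. Under $H_0$, it is standard Gaussian. Under $H_1$, a uniform $k$-subset $S$ of $[t]$ is drawn, and the rows of $\bB$ are independent with law $\cN(\mathbf 0,\bI-\beta\bxi\bxi\T)$, where
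\begin{equation}\label{xi}
\beta=1-\delta^2,\qquad \gamma=\frac kt,\qquad \bxi=\bxi(S)=\frac{\mathbf 1_S-\gamma\mathbf 1}{\sqrt{k(1-\gamma)}} .
\end{equation}
\end{definition}

Note that $\|\bxi\|=1$, $\sum_i\xi_i=0$ and $\|\bxi_S\|^2=1-\gamma$. Also, $\xi_i^2\le1/k$ for all $i$ when $\gamma\le1/2$. From now on, $t$ is any sequence of integers with
\begin{equation}\label{pool}
t/(kL)\to\infty,\qquad \ln(t/k)=o(L),
\end{equation}
for example $t=\lceil kL^2\rceil$. Spectral methods need $p>t$ samples, and the known efficient methods that exploit sparsity need $p$ of order $k^2$ \cite{BKW,DKWB}. We use only $p=O(kL)$ samples.

\begin{hypothesis}\label{hyp}
Let $k\ge\ln^3n$. For some $t$ satisfying (\ref{pool}), every fixed $\delta\in(0,1)$ and every $p=O(kL)$, the following holds. If a randomized test for $\mathsf W(p,t,k,\delta)$ runs in time $n^{O(1)}$ and its false-alarm probability tends to $0$, then its detection probability tends to $0$.
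\end{hypothesis}

Assumptions of this kind, with other laws for the spike, are studied in \cite{BKW,DKWB,KKMR}. The calculation of \cite{BKW} extends to our spike.

\begin{proposition}\label{prop:ld}
Let $p=\Theta(kL)$. Every polynomial $f(\bB)$ of degree $o(k/L)$ satisfies
$|\E_{H_1}f-\E_{H_0}f|\le o(1)\sqrt{\operatorname{Var}_{H_0}f}$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{A:ld}.\end{IEEEproof}

This is evidence for the hypothesis and not a proof of it. Low-degree bounds do not imply hardness for all testing problems \cite{Mao}.

\section{Recovery and Embedding Algorithms}\label{S3}

\subsection{Two Decoders}

\emph{Mixed-norm minimization} returns a solution of the convex program
\begin{equation}\label{convex}
\min\ \|\hat\bX\|_{2,1}\quad\text{subject to}\quad\|\bY-\bD\hat\bX\|_F\le\varepsilon .
\end{equation}
For $d=E=1$, this is basis pursuit. \emph{Exhaustive search} returns any jointly $k$ block-sparse matrix that satisfies the constraint in (\ref{convex}).

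\subsection{Embedding a Spike in a Measurement Matrix}

Algorithm~\ref{alg} turns an instance of $\mathsf W(M,t,k,\delta)$ into a recovery problem. It builds $t$ blocks that all have about the same correlation with a hidden direction $\bu$. It outputs a measurement vector that treats these blocks equally, so it does not need to know $S$.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Embedding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bB=[\bb_1,\dots,\bb_t]\in\R^{M\times t}$, parameters $\theta$ and $\delta$
\ENSURE $\bD\in\R^{M\times nd}$, $\by\in\R^M$
\STATE Set $\tau=\sqrt{\theta L}$
\STATE Draw independently uniform unit vectors $\bu\in\R^M$, $\bv_i\in\R^d$ and standard Gaussian $\bz_i\in\R^d$, $\bG_i\in\R^{M\times d}$, for $i\in[t]$
\STATE Set $\bZ_i=\bu(\tau\bv_i+\delta\bz_i)\T+\Pp{\bu}\big(\bb_i\bv_i\T+\bG_i\Pp{\bv_i}\big)$ for $i\in[t]$
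\STATE Draw a uniform injection $\pi:[t]\to[n]$ and set $\bD_{[\pi(i)]}=\bZ_i$
\STATE Fill the other blocks of $\bD$ with independent standard Gaussian entries
\STATE \textbf{return} $\bD$ and $\by=\gamma k^{-1/2}\sum_{i\in[t]}\bZ_i\bv_i$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:emb}
Assume $H_1$ and condition on $S$, $\pi$ and $\omega=(\bu,\bv_1,\dots,\bv_t)$.
\begin{enumerate}
\item Let $\bx$ have the blocks $\bx_{<\pi(i)>}=\bv_i/\sqrt k$ for $i\in S$, and zeros elsewhere. Then $\bD\bx-\by\sim\cN(\mathbf 0,(1-\gamma)\delta^2\bI)$.
\item Let $\bv=(\bv_i)_{i\in[t]}$ and $\bze=(\xi_i\bv_i)_{i\in[t]}$. The matrix $\bZ=[\bZ_1,\dots,\bZ_t]$ has the law
\begin{equation}\label{law}
\cN(\tau\,\bu\otimes\bv,\ \bI-\beta\bPi),\qquad \bPi=\bu\bu\T\otimes\bI+\Pp{\bu}\otimes\bze\bze\T,
\end{equation}
and $\bPi$ is an orthogonal projection.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
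Since $\sum_i\xi_i=0$, we have
\[
\frac{\bD\bx-\by}{\sqrt{1-\gamma}}=\sum_i\xi_i\bZ_i\bv_i=\delta\bu\sum_i\xi_i\bz_i\T\bv_i+\Pp{\bu}\bB\bxi ,
\]
and $\bB\bxi\sim\cN(\mathbf 0,\delta^2\bI)$. This gives the first claim. For the second, $\bZ\T\bu\sim\cN(\tau\bv,\delta^2\bI)$. Independently, in a basis of $\bu^\bot$, the rows of $\Pp{\bu}\bZ$ are independent with law $\cN(\mathbf 0,\bI-\beta\bze\bze\T)$.
\end{IEEEproof}

The centering in (\ref{xi}) deals with the second obstacle of the introduction. It makes Proposition~\ref{prop:ld} valid as soon as $t\gg M$, so $t/k$ can be small compared with $n/k$.

\section{Performance Guarantees and Their Optimality}\label{S4}

\subsection{Some Useful Lemmas}

\begin{lemma}\label{lem:ov}
Let $\ell$ and $\ell'$ be the likelihood ratios of $\cN(\bmu,\bI-\bDe)$ and $\cN(\bmu',\bI-\bDe')$, where $\mathbf 0\preceq\bDe,\bDe'\prec\bI$. Then
\[
\int\ell\ell'\,d\mathsf G\le\frac{e^{\langle\bmu,\bmu'\rangle}}{\sqrt{\det(\bI-\bDe\bDe')}}\le\exp\Big(\langle\bmu,\bmu'\rangle+\frac{\tr(\bDe\bDe')}{2(1-\|\bDe\|\|\bDe'\|)}\Big).
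\]
The first inequality is an equality when $\bmu=\bmu'=\mathbf 0$.
\end{lemma}
\begin{IEEEproof}
Put $\mathbf C=\bDe^{1/2}\bDe'^{1/2}$, $\mathbf Q=\big[\begin{smallmatrix}\bI&\mathbf C\\ \mathbf C\T&\bI\end{smallmatrix}\big]\succ\mathbf 0$ and $\ba=(\bDe^{1/2}\bmu',\bDe'^{1/2}\bmu)$. Completing the square shows that the integral equals
\[
\det(\bI-\mathbf C\T\mathbf C)^{-1/2}\exp\big(\langle\bmu,\bmu'\rangle-\tfrac12\ba\T\mathbf Q^{-1}\ba\big).
\]
Drop the last term, and apply $-\ln(1-s)\le s/(1-s)$ to the eigenvalues of $\mathbf C\T\mathbf C$.
\end{IEEEproof}

We call fixed parameters $(m,\theta,\delta)$ \emph{admissible} if
\begin{equation}\label{adm}
m_0<m<m_\star,\qquad\theta>\alpha,\qquad\cR_\alpha(m,\theta)<1,\qquad\delta>0,\qquad\theta+m\delta^2<\theta_\star .
\end{equation}
For any $m\in(m_0,m_\star)$, a value of $\theta$ slightly below $\theta_\star$ and every sufficiently small $\delta$ are admissible. As $m>\theta_\star>\alpha$, admissibility implies $\theta+\alpha\delta^2<\theta_\star$ and $\theta/\beta<\theta_\star<\lambda_-$.

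In the next two lemmas, the parameters are admissible, $H_1$ holds, and $S$ is fixed. For $J\subseteq[t]$, let $\ell_J$ be the likelihood ratio of $\bZ_J$, with $\omega$ averaged out.

\begin{lemma}\label{lem:kl}
We have $\KL(\bZ_S)\le kL\big(\cR_\alpha(m,\theta)+o(1)\big)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{A:kl}.\end{IEEEproof}

Hiding a block among $n$ positions supplies about $L$ units of entropy. The next lemma shows that every large set of modified blocks costs less than that per block.

\begin{lemma}\label{lem:sub}
There is a constant $\epsilon>0$ such that, with probability $1-o(1)$,
\[
\ln\ell_J(\bZ_J)\le(1-\epsilon)|J|L\qquad\text{for all }J\subseteq[t]\text{ with }|J|>k/L^2 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{A:sub}.\end{IEEEproof}

\subsection{Main Recovery Conditions}

All the results below assume (\ref{regime}) and (\ref{pool}).

\begin{theorem}\label{thm:up}
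If $m>m_\star(\alpha)$, there are constants $C,c_1>0$ such that, with probability at least $1-e^{-c_1M}$ for large $k$, mixed-norm minimization is $C$-stable on $\bD$ for every $E$. If $m>2\alpha$, the same holds for exhaustive search.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{A:up}.\end{IEEEproof}

Since $m_\star>m_0>4\alpha$, the interval $(2\alpha,m_\star)$ is never empty. The remaining results concern this gap.

\begin{theorem}\label{thm:tv}
Let $(m,\theta,\delta)$ be admissible. Under $H_1$, the total variation distance between the matrix $\bD$ returned by Algorithm~\ref{alg} and a standard Gaussian matrix tends to $0$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{A:tv}.\end{IEEEproof}

\begin{theorem}\label{thm:red}
Let $m<m_\star(\alpha)$ and $C\ge1$. There is a constant $\delta>0$ with the following property. Suppose that a decoder is $C$-stable on a standard Gaussian matrix with probability $q$. Then $\mathsf W(2\lceil m_\star kL\rceil,t,k,\delta)$ has a test with false-alarm probability $o(1)$ and detection probability at least $q-o(1)$. The test uses one call to the decoder and $n^{O(1)}$ other operations.
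\end{theorem}
\begin{IEEEproof}
Choose admissible $(m',\theta,\delta)$ with $m'>m$ and $\delta\le1/(6C)$. Split the rows of the instance into two halves. Run Algorithm~\ref{alg} on $\lfloor m'kL\rfloor$ rows of the first half, and keep the first $M$ rows of $\bD$ and $\by$. Call the decoder with $\varepsilon=2\delta\sqrt M$. If $E>1$, pad $\by$ with zero columns and keep the first column $\hat\bx$ of the output. Let $\hat S$ consist of the $k$ indices $i\in[t]$ with the largest $\|\hat\bx_{<\pi(i)>}\|$. Declare $H_1$ if the average of $\langle\bb,\bxi(\hat S)\rangle^2$ over the rows $\bb$ of the second half is below $3/4$.

Under $H_0$, the second half is independent of $\hat S$. The average therefore tends to $1$ in probability.

Under $H_1$, Theorem~\ref{thm:tv} shows that the decoder is $C$-stable on $\bD$ with probability at least $q-o(1)$. By Proposition~\ref{prop:emb}, $\|\by-\bD\bx\|\le\varepsilon$ with probability $1-o(1)$. Stability applies to all signals, including those that depend on $\bD$, so on both events $\|\hat\bx-\bx\|\le2C\delta\le1/3$.

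Match each $i\in S\setminus\hat S$ with a different $j\in\hat S\setminus S$. Since $\|\hat\bx_{<\pi(j)>}\|\ge\|\hat\bx_{<\pi(i)>}\|$, each pair contributes at least $1/(2k)$ to $\|\hat\bx-\bx\|^2$. Hence $|S\setminus\hat S|\le k/4$ and $\langle\bxi(S),\bxi(\hat S)\rangle\ge3/4-o(1)$. Given $S$ and $\hat S$, the variables $\langle\bb,\bxi(\hat S)\rangle$ are independent centered Gaussians. Their variance is at most $1-\frac{35}{36}\cdot\frac9{16}+o(1)<\frac12$, so the test declares $H_1$ with conditional probability $1-o(1)$.
\end{IEEEproof}

\begin{corollary}\label{cor:opt}
Assume $k\ge\ln^3n$, $E\le n^{O(1)}$ and Hypothesis~\ref{hyp}. If $m<m_\star(\alpha)$, then for every constant $C$ and every polynomial-time decoder, the probability that the decoder is $C$-stable on $\bD$ tends to $0$.
\end{corollary}

This is immediate from Theorem~\ref{thm:red}. It covers S-BOMP and S-BOLS with any number of iterations, as well as any other efficient decoder. For the convex program, no hypothesis and no noise are needed.

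\begin{corollary}\label{cor:fail}
If $m<m_\star(\alpha)$, then with probability $1-o(1)$ there are a $k$ block-sparse vector $\bx$ and a vector $\bx'$ such that $\bD\bx'=\bD\bx$ and $\|\bx'\|_{2,1}<\|\bx\|_{2,1}$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{A:fail}.\end{IEEEproof}

It is useful to compare this with \cite{DT}. There, the constant $2e$ comes from the expected number of faces that the cross-polytope loses under projection, which gives a sufficient condition. Corollary~\ref{cor:fail} shows that a face is actually lost below that constant. Corollary~\ref{cor:opt} shows, under Hypothesis~\ref{hyp}, that the constant belongs to the stable recovery problem itself.

\section{Block Length and Data Volume Analysis}\label{S5}

\subsection{Block Length}

For $\alpha=0$, we have $\theta_\star=2$ and $\cR_0(m,2)=\frac12\big(m\ln(m/2)-m+2\big)$. Therefore $m_\star(0)=2e$, and the threshold is
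\[
M=(2e+o(1))\,k\ln(n/k)\qquad\text{whenever }d=o(\ln(n/k)).
\]
In this range, longer blocks cost nothing to leading order, so the recoverable total sparsity $kd$ grows linearly with $d$. The factor $e$ between the fixed-signal and uniform thresholds has a simple meaning. A fixed unit signal has $\|\bD\bx\|^2\approx M$, whereas the signal planted by Algorithm~\ref{alg} near the threshold has $\|\bD\bx\|^2\approx M/e$.

The cost of longer blocks appears when $d$ is of order $L$. For example, $m_\star(1)\approx13.4$. The rate in (\ref{rate}) is homogeneous of degree one in $(\alpha,m,s)$, and $\theta_\star/\alpha\to1$ as $\alpha\to\infty$. It follows that $m_\star(\alpha)/\alpha\to4$. At the threshold, the ratio $kd/M\to\alpha/m_\star(\alpha)$ is thus always below $1/4$, and it approaches $1/4$ for large $\alpha$.

\subsection{Data Volume}

The threshold does not depend on $E$. Theorem~\ref{thm:up} holds for all $E$ with the same constant, and the hard signal matrices have rank one. Additional measurement vectors therefore neither raise nor lower the threshold for uniform recovery. Any gain from them must rest on a further assumption about $\bX$, such as high rank.

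\section{Conclusions}\label{S6}

For Gaussian measurements, sublinear sparsity and blocks of at most logarithmic length, we have found the exact threshold of mixed-norm minimization for uniform recovery. We have also shown that an efficient stable decoder below this threshold would detect a negative spike far below the spectral threshold. The resulting optimality statement is conditional on Hypothesis~\ref{hyp}. It does not cover decoders that work only without noise, or the regime in which $n/k$ stays bounded.

\appendix

\subsection{Proof of Proposition~\ref{prop:ld}}\label{A:ld}

Given $S$, the Hermite coefficients of the likelihood ratio of one row have the generating function $\ba\mapsto\exp(-\beta\langle\ba,\bxi\rangle^2/2)$. So the likelihood ratio of $\bB$ has no components of odd degree, and its component of degree $2l$ is proportional to $\beta^l$. By Lemma~\ref{lem:ov}, the inner product of the likelihood ratios for two supports $S,S'$ is $(1-\beta^2\langle\bxi,\bxi'\rangle^2)^{-p/2}$. After averaging over $S$, the component of degree $2l$ therefore has squared norm
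\[
w_l=\binom{p/2+l-1}{l}\beta^{2l}\,\E\langle\bxi,\bxi'\rangle^{2l},\qquad\langle\bxi,\bxi'\rangle=\frac{|S\cap S'|-k\gamma}{k(1-\gamma)},
\]
where $S$ and $S'$ are independent.

Even central moments of a hypergeometric variable are at most those of the corresponding binomial variable \cite{Hoe}. Bernstein's inequality then gives $\E(|S\cap S'|-k\gamma)^{2l}\le(C_1(lk\gamma+l^2))^l$. For $l\le p/2$, the binomial coefficient is at most $(ep/l)^l$. Hence $w_l\le\big(C_2(p/t+pl/k^2)\big)^l$. The sum of these terms over $1\le l\le o(k/L)$ tends to $0$, and the Cauchy--Schwarz inequality completes the proof.

\subsection{Proof of Lemma~\ref{lem:kl}}\label{A:kl}

Put $K=kd$. Take unit vectors $\bu\in\R^M$ and $\bx\in\R^K$, and numbers $\sigma\ge0$ and $b\in[0,\beta]$. Let $q_{\bu,\bx,\sigma,b}$ be the likelihood ratio of
$\cN(\sigma\bu\otimes\bx,\ \bI-\beta\bu\bu\T\otimes\bI-b\Pp{\bu}\otimes\bx\bx\T)$. Explicitly,
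\begin{align}
\ln q_{\bu,\bx,\sigma,b}(\bW)={}&-K\ln\delta-\frac{M-1}2\ln(1-b)+\frac{\|\bW\T\bu\|^2}{2}\nonumber\\
&-\frac{\|\bW\T\bu-\sigma\bx\|^2}{2\delta^2}-\frac{b\,\|\Pp{\bu}\bW\bx\|^2}{2(1-b)} .\label{logq}
\end{align}
Consequently,
\begin{equation}\label{grad}
\|\nabla\ln q_{\bu,\bx,\sigma,b}(\bW)\|_F\le\delta^{-2}(2\|\bW\|+\sigma).
\end{equation}
The same bound, with the largest $\sigma$, holds for any mixture of these functions.

By (\ref{law}), $\ell_S=\E\,q_{\bu,\bx,\sigma_0,\beta(1-\gamma)}$, where $\sigma_0=\tau\sqrt k$ and $\bx=\bv_S/\sqrt k$. Define also $\bar\ell=\E\,q_{\bu,\bx',\sigma,\beta}$, where $\bx'$ is uniform on the unit sphere of $\R^K$ and $\sigma^2$ is uniform on $[\sigma_0^2,\sigma_0^2+1]$. The function $\bar\ell$ is invariant under left and right orthogonal transformations. Let $\bar\bZ$ have likelihood ratio $\bar\ell$.

\emph{Step 1: comparison with $\bar\bZ$.} Generate $\bx'$ by normalizing a standard Gaussian vector, and obtain $\bx$ by rescaling each block to norm $1/\sqrt k$. Consider the event that all $k$ Gaussian blocks have norms in $[\sqrt d,\sqrt d+1/L]$. It is independent of $\bx$, it implies $\|\bx-\bx'\|\le1/L$, and its probability is at least $(c_2/L)^k=e^{-o(M)}$. Restrict the average that defines $\bar\ell$ to this event. Since $\gamma\to0$, formula (\ref{logq}) gives
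\[
\ln\ell_S(\bW)\le\ln\bar\ell(\bW)+o(1)\,(M+\|\bW\|^2)\qquad\text{for all }\bW .
\]

Next, couple $\bZ_S$ with a matrix $\bZ'$ whose conditional likelihood ratio is $q_{\bu,\bx,\sigma,\beta}$. Only the mean and the scale of $\Pp{\bu}\bZ_S\bx$ need to change, so $\E\|\bZ_S-\bZ'\|_F^2=o(M)$. Both matrices have expected squared spectral norm $O(M)$. By (\ref{grad}), $\E\ln\bar\ell(\bZ_S)=\E\ln\bar\ell(\bZ')+o(M)$. By invariance, $\E\ln\bar\ell(\bZ')=\KL(\bar\bZ)$. Hence $\KL(\bZ_S)\le\KL(\bar\bZ)+o(M)$.

\emph{Step 2: removing the noise.} Let $\bG,\bG'$ be independent standard Gaussian matrices, and put
\[
\bW_0=\sigma\beta^{-1/2}\,\bu\otimes\bx'+\Pp{\bu}\bG'\Pp{\bx'} .
\]
Then $\bar\bZ$ has the law of $\sqrt\beta\,\bW_0+\delta\bG$. This channel preserves $\mathsf G$, so $\KL(\bar\bZ)\le\KL(\bW_0)$ by data processing.

\emph{Step 3: the spectrum.} The laws of $\bW_0$ and $\bG$ are both invariant on the left and on the right. Thus $\KL(\bW_0)$ equals the divergence between their spectra. The randomly ordered eigenvalues of $\bG\T\bG$ have the density \cite{Mui}
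\[
\frac1{Z_{M,K}}\prod_i\lambda_i^{\frac{M-K-1}2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|,\qquad
Z_{M,K}=2^{\frac{MK}2}\prod_{j=1}^K\frac{\Gamma(1+\frac j2)\,\Gamma(\frac{M-K+j}2)}{\Gamma(\frac32)} .
\]
The matrix $\bW_0\T\bW_0$ has the eigenvalue $\lambda_1=\sigma^2/\beta$, whose density is at most $1$. Its other eigenvalues are independent of $\lambda_1$, and have the above density with $(M-1,K-1)$. Forgetting the labels can only decrease the divergence, so
\[
\KL(\bW_0)\le\ln\frac{Z_{M,K}}{Z_{M-1,K-1}}+\E\Big[\frac{\lambda_1}2-\frac{M-K-1}2\ln\lambda_1-\sum_{i\ge2}\ln|\lambda_i-\lambda_1|\Big].
\]

We have $\lambda_1/(kL)\to s=\theta/\beta<\lambda_-$. Except with probability $e^{-c_3M}$, the numbers $\lambda_i/(kL)$ with $i\ge2$ lie in a fixed compact subset of $(s,\infty)$. The exceptional event contributes $o(1)$, because the average of $\ln|\lambda-\lambda_1|$ over $\lambda_1$ is bounded below uniformly in $\lambda$. For $\alpha>0$, the empirical law of these numbers tends to the Marchenko--Pastur law $\nu$ on $[\lambda_-,(\sqrt m+\sqrt\alpha)^2]$ \cite{BS}. Stirling's formula now gives $\KL(\bW_0)\le kL(F(s)+o(1))$, where
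\[
F(s)=\frac{m\ln m+\alpha\ln\alpha-m-\alpha+s-(m-\alpha)\ln s}2-\alpha\int\ln(\lambda-s)\,d\nu(\lambda).
\]

For $\alpha=0$, the terms containing $\alpha$ vanish and $F(s)=\cR_0(m,s)$. For $\alpha>0$, we use
\begin{align*}
\alpha\int\frac{d\nu(\lambda)}{\lambda-s}&=\frac{m-\alpha-s-\sqrt{(m+\alpha-s)^2-4m\alpha}}{2s},\\
\alpha\int\ln(\lambda-\lambda_-)\,d\nu(\lambda)&=\frac\alpha2\ln(m\alpha)-\sqrt{m\alpha}-\frac{m-\alpha}2\ln\frac{\lambda_-}m .
\end{align*}
The first identity is the Stieltjes transform of $\nu$. For the second, write $\lambda=m+\alpha-2\sqrt{m\alpha}\cos\vartheta$, so that
\[
\ln(\lambda-\lambda_-)=\ln\sqrt{m\alpha}-\sum_{j\ge1}\frac{2\cos j\vartheta}{j} .
\]
With $r=\sqrt{\alpha/m}$, the $\nu$-mean of $2\cos j\vartheta$ is $r$ for $j=1$ and $r^j-r^{j-2}$ for $j\ge2$, and summing gives the identity. The two identities show that $F'=\partial_s\cR_\alpha(m,\cdot)$ and $F(\lambda_-)=0$. Therefore $F(s)=\cR_\alpha(m,s)\le\cR_\alpha(m,\theta)$.

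\subsection{Proof of Lemma~\ref{lem:sub}}\label{A:sub}

Put $\varrho=\max\{\cR_\alpha(m,\theta),\varphi_\alpha(\theta+\alpha\delta^2)\}$, which is below $1$ by (\ref{adm}). Let $\epsilon=(1-\varrho)/8$ and $\eta=\min\{1/4,\epsilon/(3m)\}$.

\emph{Step 1: subsets of the support.} Let $J_1\subseteq S$ be nonempty. The blocks $\bZ_i$, $i\in S$, are exchangeable, and $\mathsf G$ is a product measure. By the chain rule and convexity, the increments of $\KL(\bZ_{J_1})$ as a function of $|J_1|$ are nondecreasing. With Lemma~\ref{lem:kl}, this gives
\[
\E\ln\ell_{J_1}(\bZ_{J_1})\le\frac{|J_1|}k\KL(\bZ_S)\le(\varrho+o(1))|J_1|L .
\]

The group $O(M)\times O(d)^{t}$ acts transitively on $\omega$ and preserves $\ell_{J_1}$. So we may fix $\omega$ without changing the law of $\ell_{J_1}(\bZ_{J_1})$. Then $\bZ_{J_1}$ is Gaussian with covariance at most $\bI$. It lies in the convex set $\{\|\bW\|\le C_3\sqrt M\}$ with probability at least $1-e^{-M}$.

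The function $\ell_{J_1}$ is a mixture of functions of the form (\ref{logq}), with $|J_1|d$ columns. By (\ref{grad}), $\ln\ell_{J_1}$ is $O(\sqrt M)$-Lipschitz on this set. By (\ref{grad}) and the Gaussian Poincar\'e inequality, its variance is $O(M)$, so its mean and median differ by $O(\sqrt M)$. Gaussian concentration \cite{BLM}, applied to a Lipschitz extension, bounds the probability of exceeding the mean by $\epsilon\eta kL/2$ by $e^{-c_4M}$. Since $2^ke^{-c_4M}\to0$, with probability $1-o(1)$,
\begin{equation}\label{e1}
\ln\ell_{J_1}\le\varrho|J_1|L+\epsilon\eta kL\qquad\text{for all }J_1\subseteq S .
\end{equation}

\emph{Step 2: revealing the latent variables.} Fix $J\subseteq[t]$ with $j=|J|>k/L^2$. Put $J_1=J\cap S$ if $|J\cap S|>\eta k$, and $J_1=\emptyset$ otherwise. Let $J_2=J\setminus J_1$ and $\ell_\emptyset=1$. In both cases, (\ref{e1}) implies
\begin{equation}\label{e1b}
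\ln\ell_{J_1}\le\varrho|J_1|L+\epsilon jL .
\end{equation}

Sample the variables in four stages:
\begin{enumerate}
\item $\bu$, $\bv_{J_1}$ and $\bZ_{J_1}$;
\item the vectors $\bg_i=\bZ_i\T\bu=\tau\bv_i+\delta\bz_i$ for $i\in J_2$, which are independent of each other and of the first stage, with a common likelihood ratio $f$;
\item $\bv_{J_2}$;
\item $\Pp{\bu}\bZ_{J_2}$, whose conditional likelihood ratio we call $\kappa$.
\end{enumerate}
Let $\Phi=\kappa\prod_{i\in J_2}f(\bg_i)$. Weighting the joint law by $1/\Phi$ gives a probability measure under which $\bZ_{J_2}$ is standard Gaussian and independent of $\bZ_{J_1}$. Integrating $\ell_J$ over such a matrix gives $\ell_{J_1}$. Hence $\E[\ell_J/(\ell_{J_1}\Phi)]=1$. By Markov's inequality, except with probability $e^{-\epsilon jL}$,
\begin{equation}\label{e2}
\ln\ell_J\le\ln\ell_{J_1}+\sum_{i\in J_2}\ln f(\bg_i)+\ln\kappa+\epsilon jL .
\end{equation}

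\emph{Step 3: the factors $f$.} The law of $\bg_i$ is rotation invariant. The variable $\|\bg_i\|/\delta$ is noncentral chi. It is thus a mixture of chi variables, and its density is at most $1$. Therefore $f(\bg_i)\le1/(\delta\,p_d(\|\bg_i\|))$.

The norm $\|\bg_i\|$ concentrates at $\sqrt{(\theta+\alpha\delta^2)L}$ with Gaussian tails. By (\ref{chi}),
\[
\Pr\big(\ln f(\bg_i)>(\varrho+\epsilon)L\big)\le e^{-c_5L} .
\]
Lemma~\ref{lem:ov} gives $\E f(\bg_i)=\int f^2d\mathsf G\le e^{\tau^2+d/\delta^2}\le e^{C_4L}$. By H\"older's inequality, for a small constant $s>0$ and large $L$,
\[
\E f(\bg_i)^s\le e^{s(\varrho+\epsilon)L}+e^{sC_4L-(1-s)c_5L}\le e^{s(\varrho+2\epsilon)L}.
\]
By independence, except with probability $e^{-s\epsilon jL}$,
\begin{equation}\label{e3}
\sum_{i\in J_2}\ln f(\bg_i)\le\varrho|J_2|L+3\epsilon jL .
\end{equation}

\emph{Step 4: the factor $\kappa$.} Given $\omega$, the only part of $\Pp{\bu}\bZ$ that is not standard Gaussian consists of the vectors $\Pp{\bu}\bb_i$. They form $M-1$ independent rows $\bb\sim\cN(\mathbf 0,\bI-\beta\bxi\bxi\T)$. Given $\bb_{J_1}$, the law of $\bb_{J_2}$ is
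\[
\cN\big(-b\langle\bxi_{J_1},\bb_{J_1}\rangle\bxi_{J_2},\ \bI-b\,\bxi_{J_2}\bxi_{J_2}\T\big),\qquad b=\frac{\beta}{1-\beta\|\bxi_{J_1}\|^2}\le\delta^{-2}.
\]
Put $a=\|\bxi_{J_2}\|^2$. We bound $\E\kappa=\E\int\kappa^2d\mathsf G$ row by row, using Lemma~\ref{lem:ov}.

If $J_1=\emptyset$, the mean is zero, $b\le1$ and $a\le\min\{2\eta,j/k\}$. Thus $\E\kappa\le e^{Ma^2}\le e^{\epsilon jL}$. Otherwise $J_2$ is disjoint from $S$, so $a\le\gamma\to0$. As $\langle\bxi_{J_1},\bb_{J_1}\rangle$ is Gaussian with variance at most $1$, each row contributes a factor $1+O(\gamma)$. Then $\E\kappa\le e^{o(M)}\le e^{\epsilon jL}$, because $j>\eta k$. In both cases, except with probability $e^{-\epsilon jL}$,
\begin{equation}\label{e4}
\ln\kappa\le2\epsilon jL .
\end{equation}

Together, (\ref{e1b})--(\ref{e4}) give $\ln\ell_J\le(\varrho+7\epsilon)jL=(1-\epsilon)jL$. By (\ref{pool}), there are at most $(etL^2/k)^j=e^{o(jL)}$ sets $J$ of size $j$. The failure probabilities therefore sum to $o(1)$.

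\subsection{Proof of Theorem~\ref{thm:up}}\label{A:up}

Let $\mathcal T$ be a compact set of unit vectors in $\R^{nd}$. Let $z\in\R$, $\bg\in\R^M$ and $\bg'\in\R^{nd}$ be standard Gaussian, independent of each other and of $\bD$. Put $\Xi=\min_{\bh\in\mathcal T}\|\bD\bh\|$ and $w=\max_{\bh\in\mathcal T}\langle\bg',\bh\rangle$. Gordon's inequality \cite{Gor} states that $\Pr(\Xi+z\ge r)\ge\Pr(\|\bg\|-w\ge r)$ for all $r$. Hence, for $\lambda>0$,
\begin{equation}\label{gordon}
\E e^{-\lambda\Xi}\le e^{-\lambda^2/2}\,\E e^{-\lambda\|\bg\|}\,\E e^{\lambda w}.
\end{equation}

Fix a small $\eta>0$ and a $k$-set $S\subseteq[n]$. Take
\[
\mathcal T=\{\bh:\ \|\bh\|=1,\ \|\bh_{S^c}\|_{2,1}\le(1+\eta)\sqrt k\,\|\bh_S\|\} .
\]
Let $\tau_1^2=(\theta_\star+\eta)L$ and $Q=\sum_{i\notin S}(\|\bg'_{<i>}\|-\tau_1)_+^2$. By the Cauchy--Schwarz inequality,
\[
w\le(1+\eta)\tau_1\sqrt k+\sqrt{\|\bg'_S\|^2+Q}.
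\]
For $r\ge0$, we have $p_d(\tau_1+r)\le p_d(\tau_1)e^{-(\tau_1-d/\tau_1)r-r^2/2}$. With (\ref{chi}), this gives, for large $L$,
\[
\E e^{Q/2}\le\Big(1+\frac{p_d(\tau_1)}{\tau_1-d/\tau_1}\Big)^n\le(1+e^{-L})^n\le e^k .
\]

For $a\ge0$ and real $c$, define
\[
\psi_a(c)=\sup_{r>0}\{cr-\varphi_a(r^2)\}=\int_0^c\frac{s+\sqrt{s^2+4a}}2\,ds .
\]
Take $\lambda=c\sqrt{kL}$ with $c>0$ fixed. Laplace's method gives $\ln\E e^{-\lambda\|\bg\|}=kL(\psi_m(-c)+o(1))$. For $b\in(0,1)$, the inequality $\lambda\sqrt r\le\lambda^2/(2b)+br/2$ gives
\[
\ln\E e^{\lambda\sqrt{\|\bg'_S\|^2+Q}}\le kL\Big(\frac{c^2}{2b}-\frac\alpha2\ln(1-b)+o(1)\Big).
\]
The infimum over $b$ of the first two terms in the bracket is $\psi_\alpha(c)$. By (\ref{gordon}) and Markov's inequality,
\begin{align}
\frac{\ln\Pr(\Xi\le\eta\sqrt{kL})}{kL}&\le\psi_m(-c)+\psi_\alpha(c)-\frac{c^2}2+c\sqrt{\theta_\star}+O(\eta)+o(1)\nonumber\\
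&=-\int_0^c\big(\sigma(s)-\sqrt{\theta_\star}\big)\,ds+O(\eta)+o(1),\label{expo}
\end{align}
where $\sigma(s)=\frac12\big(\sqrt{s^2+4m}-\sqrt{s^2+4\alpha}\big)$.

The function $\sigma$ decreases from $\sqrt{\lambda_-}$ to $0$. Its inverse is $r\mapsto r^{-1}\sqrt{(m+\alpha-r^2)^2-4m\alpha}$. Choose $c$ with $\sigma(c)=\sqrt{\theta_\star}$. The integral in (\ref{expo}) is then the integral of this inverse over $[\sqrt{\theta_\star},\sqrt{\lambda_-}]$, which is $\cR_\alpha(m,\theta_\star)>1$.

There are at most $e^{k(L+1)}$ sets $S$. So for small $\eta$, with probability at least $1-e^{-c_1M}$, all $k$-sets $S$ and all vectors $\bh$ satisfy
\begin{equation}\label{nsp}
\|\bh_S\|\le\frac{\|\bh_{S^c}\|_{2,1}}{(1+\eta)\sqrt k}+\frac{\|\bD\bh\|}{\eta\sqrt{kL}} .
\end{equation}
Apply (\ref{nsp}) to $\bh=\bH\bz$, with $\bz\in\R^E$ standard Gaussian, and take $L^2$ norms. By Minkowski's inequality, (\ref{nsp}) holds for all matrices $\bH$, with Frobenius norms.

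Let $\hat\bX$ solve (\ref{convex}), let $\bH=\hat\bX-\bX$, and let $S$ index the $k$ largest blocks of $\bH$. Minimality implies that the support of $\bX$ carries at least half of $\|\bH\|_{2,1}$, and so does $S$. Hence $\|\bH_{S^c}\|_{2,1}\le\sqrt k\|\bH_S\|_F$. Each block outside $S$ has norm at most $\|\bH_S\|_F/\sqrt k$, so $\|\bH_{S^c}\|_F\le\|\bH_S\|_F$. Since $\|\bD\bH\|_F\le2\varepsilon$, inequality (\ref{nsp}) yields
\[
\|\bH\|_F\le\frac{2\sqrt2(1+\eta)}{\eta^2}\,\frac{\varepsilon}{\sqrt{kL}} .
\]
This proves the first claim.

For exhaustive search, let $\mathcal T$ be the unit sphere on $2k$ given blocks. The same computation bounds $\Pr(\Xi\le\eta\sqrt{kL})$ by $\exp(-kL(\cR_{2\alpha}(m,\eta^2)-o(1)))$. If $m>2\alpha$, this rate tends to infinity as $\eta\to0$. Choose $\eta$ so that it exceeds $3$, and take a union bound over the at most $e^{2k(L+1)}$ supports. Two feasible jointly $k$ block-sparse matrices then differ by at most $2\varepsilon/(\eta\sqrt{kL})$.

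\subsection{Proof of Theorem~\ref{thm:tv}}\label{A:tv}

Since $\pi$ is uniform, the law of $\bD$ does not depend on $S$, which we fix. Write $\bD_\pi=[\bD_{[\pi(1)]},\dots,\bD_{[\pi(t)]}]$. The likelihood ratio of $\bD$ is $\Lambda=\E_\pi\ell_{[t]}(\bD_\pi)$. Let $\mathcal E$ be the set of matrices that satisfy the conclusion of Lemma~\ref{lem:sub}, and put
\[
h_\pi(\bD)=\ell_{[t]}(\bD_\pi)\mathbf 1\{\bD_\pi\in\mathcal E\},\qquad\tilde\Lambda=\E_\pi h_\pi .
\]
Then $0\le\tilde\Lambda\le\Lambda$ and $\int\tilde\Lambda\,d\mathsf G\to1$. It suffices to prove
\begin{equation}\label{second}
\int\tilde\Lambda^2\,d\mathsf G=\E_{\pi,\pi'}\int h_\pi h_{\pi'}\,d\mathsf G\le1+o(1),
\end{equation}
for then $\tilde\Lambda\to1$ in $L^2$ and $\Lambda\to1$ in $L^1$. Let $j$ be the number of positions shared by the independent injections $\pi$ and $\pi'$.

\emph{Large overlaps, $j>k/L^2$.} Let $J\subseteq[t]$ be the preimage under $\pi$ of the shared positions. The integral of $h_\pi$ over the blocks in $\pi([t]\setminus J)$ is at most
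\[
\ell_J\,\mathbf 1\{\ell_J\le e^{(1-\epsilon)jL}\}\le e^{(1-\epsilon)jL} .
\]
The function $h_{\pi'}$ does not involve those blocks, and its integral is at most $1$. By (\ref{pool}), overlap $j$ has probability at most
\[
\binom tj\Big(\frac tn\Big)^j\le\Big(\frac{et^2L^2}{kn}\Big)^j=e^{-(1-o(1))jL}.
\]
These overlaps contribute at most $\sum_{j\ge1}e^{-\epsilon jL/2}=o(1)$ to (\ref{second}).

\emph{Small overlaps, $j\le k/L^2$.} Drop the indicators, and condition on independent latent variables $\omega,\omega'$. Place $\bv,\bze,\bPi$ in the full space according to $\pi$, extending by zero. Place their primed versions according to $\pi'$. Let $\rho=\langle\bu,\bu'\rangle$. From (\ref{law}), $\Pp{\bu}\preceq\bI$ and $\xi_i^2\le1/k$, we get
\[
\tr(\bPi\bPi')\le jd\rho^2+2j/k+M\langle\bze,\bze'\rangle^2 .
\]
Lemma~\ref{lem:ov} now gives
\begin{equation}\label{small}
\int h_\pi h_{\pi'}\,d\mathsf G\le\E_{\omega,\omega'}\exp\Big(\tau^2\rho\langle\bv,\bv'\rangle+\delta^{-2}\big(jd\rho^2+2j/k+M\langle\bze,\bze'\rangle^2\big)\Big).
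\end{equation}

The right side equals $1$ for $j=0$. For $j\ge1$, the inner products $\langle\bv,\bv'\rangle$ and $\langle\bze,\bze'\rangle$ are sums of $j$ independent symmetric terms, bounded by $1$ and $1/k$ respectively. Thus
\[
A_1=\sqrt M\rho,\qquad A_2=\frac{\langle\bv,\bv'\rangle}{\sqrt j},\qquad A_3=\frac{k\langle\bze,\bze'\rangle}{\sqrt j}
\]
are sub-Gaussian with variance proxy $1$. The exponent in (\ref{small}) equals
\[
\tau^2\sqrt{\frac jM}\,A_1A_2+\delta^{-2}\Big(\frac{jd}MA_1^2+\frac{2j}k+\frac{Mj}{k^2}A_3^2\Big)\le O(L^{-1/2})\,(1+A_1^2+A_2^2+A_3^2).
\]
By H\"older's inequality, the expectation is at most $1+o(1)$, uniformly in $\pi,\pi'$. This proves (\ref{second}).

\subsection{Proof of Corollary~\ref{cor:fail}}\label{A:fail}

The asserted property depends only on $\bD$, and it persists when rows are deleted. By Theorem~\ref{thm:tv}, it suffices to prove it for the output of Algorithm~\ref{alg} under $H_1$, with admissible parameters.

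Take $\bx$ from Proposition~\ref{prop:emb}, so that $\|\bx\|_{2,1}=\sqrt k$. By (\ref{law}), $\|\bD\bx\|^2/(kL)\to\theta+m\delta^2$ in probability. Fix $\theta'$ with $\theta+m\delta^2<\theta'<\theta_\star$, and put $\mathbf e=\bD\bx/\|\bD\bx\|$ and $t'=\lceil kL^2\rceil$.

The $n-t$ unmodified blocks are independent of $\mathbf e$. By (\ref{chi}), the expected number of them with $\|\bD_{[i]}\T\mathbf e\|^2\ge\theta'L$ is at least $ke^{c_6L}$. With probability $1-o(1)$, we can therefore select the first $t'$ such blocks. For each of them, write $\bD_{[i]}\T\mathbf e=a_i\mathbf w_i$, where $a_i\ge\sqrt{\theta'L}$ and $\|\mathbf w_i\|=1$.

The vectors $\Pp{\mathbf e}\bD_{[i]}\mathbf w_i$ are independent standard Gaussians in $\mathbf e^\bot$, independent of $\ba=(a_i)$. Their linear relations form a uniformly random subspace of $\R^{t'}$ of codimension $M-1=o(t')$. The projection $\bz$ of $\ba$ onto this subspace satisfies $\|\bz\|/\|\ba\|\to1$ in probability, and
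\[
\sum_iz_i\bD_{[i]}\mathbf w_i=\langle\bz,\ba\rangle\mathbf e=\|\bz\|^2\mathbf e .
\]
Let $\bx'$ have the blocks $\|\bD\bx\|\,z_i\mathbf w_i/\|\bz\|^2$ at the selected positions, and zeros elsewhere. Then $\bD\bx'=\bD\bx$ and, with probability $1-o(1)$,
\[
\|\bx'\|_{2,1}\le\frac{\|\bD\bx\|\sqrt{t'}}{\|\bz\|}\le(1+o(1))\sqrt{\frac{k(\theta+m\delta^2)}{\theta'}}<\sqrt k .
\]

\end{document}
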